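# Optimistic Hints Characterize Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear optimization in which the player sees an estimate $m_t$ of each cost vector $c_t$ before acting. The classical optimistic regret bound depends on $\sum_t\|c_t-m_t\|_*^2$ and holds in every strongly convex Banach space. Bhaskara, Cutkosky, Kumar and Purohit showed that on the unit ball of a Hilbert space, each term can be reduced to $(\|c_t-m_t\|^2-\|m_t\|^2)_+$ at the price of a logarithmic factor. Regret is then logarithmic as long as no error is longer than its hint. Does this refinement extend to other spaces?

We prove that it holds exactly when the space and its dual are both strongly convex, which forces the space to be isomorphic to a Hilbert space. We also find the exact coefficient of $\ln T$ in the minimax regret for every reflexive space of dimension at least two. This coefficient is at least $1$, equals $1$ only for Hilbert spaces, and dominates the Banach–Mazur distance to Hilbert space up to an absolute constant. On the strongly convex $\ell_q$ balls with $1<q<2$, the regret is instead $\Theta(T^{1-q/2})$, even in the plane.

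## 1. Introduction

In online linear optimization, an algorithm repeatedly picks a point $x_t$ from a convex set and then pays $\langle c_t,x_t\rangle$ for an adversarial cost vector $c_t$. Its *regret* compares its total payment with that of the best fixed point. On the Euclidean ball, the optimal regret over $T$ steps is of order $\sqrt T$ (Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006).

Advance information can reduce the regret. An *additive* hint is an estimate $m_t$ of $c_t$. With such hints, optimistic algorithms attain regret $O\big(1+\sqrt{\sum_t\|c_t-m_t\|_*^2}\big)$ on the unit ball of any strongly convex space (Rakhlin and Sridharan, 2013). A *directional* hint is a point positively correlated with $c_t$. Dekel et al. (2017) showed that these give logarithmic regret on strongly convex sets. Bhaskara et al. (2020a) obtained a dimension-free version that tolerates bad hints, again in any strongly convex space.

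The two kinds of hints are related. For unconstrained learning in a Hilbert space, Cutkosky (2019) found that $\|m_t\|^2$ can be subtracted from each term of the optimistic bound. Bhaskara et al. (2020a, Corollary 3.7) used directional hints to obtain such a bound on the unit ball. They present the Hilbert assumption as a simplification. As both underlying theories work in all strongly convex spaces, one might expect the refinement to do so too. We show that it does not.

Earlier work links regret to the geometry of Banach spaces through martingale type (Srebro et al., 2011) and the UMD property (Foster et al., 2017). Those properties survive a change to an equivalent norm. The guarantee studied here can be destroyed by an arbitrarily small change to the Euclidean norm of the plane.

**Formulation.** At step $t$ the algorithm sees $m_t$, plays $x_t$ in the unit ball of a Banach space $\mathbb B$, and then sees $c_t$. Hints and costs lie in the dual unit ball. For $\beta>0$, define the *excess error*
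$$
z_t^\beta=\big(\|c_t-m_t\|_*^2-\beta\|m_t\|_*^2\big)_+,\qquad Z^\beta=\sum_{t=1}^T z_t^\beta .
$$
We say that $\mathbb B$ *admits the $\beta$-optimistic bound* if some algorithm has regret $O\big(\log(1+T)\sqrt{1+Z^\beta}\big)$ on all sequences. The hidden constant may depend on $\mathbb B$ and $\beta$. The corollary of Bhaskara et al. says that Hilbert spaces admit the bound with $\beta=1$.

**Our results.** We determine how far that corollary extends, in both $\beta$ and $\mathbb B$ (Corollary 4.2).

| Coefficient | Spaces admitting the bound |
|---|---|
| $0<\beta<1$ | exactly the strongly convex spaces |
| $\beta=1$ | exactly those with $\mathbb B$ and $\mathbb B^*$ both strongly convex |
| $\beta>1$ | none |

All spaces in the middle row are isomorphic to Hilbert spaces. Whenever the bound holds, it can be improved to $O(\log T+\sqrt{Z^\beta})$ (Theorem 3.1).

Our main result concerns the critical value $\beta=1$. Let $V_T$ be the minimax regret under the promise $\|c_t-m_t\|_*\le\|m_t\|_*$. We prove that $V_T/\ln T$ converges to an explicit, possibly infinite, curvature ratio $\Gamma(\mathbb B)$, and that
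$$
\Gamma(\mathbb B)\ge1,\quad\text{with equality if and only if $\mathbb B$ is a Hilbert space.}
$$
Moreover, the Banach–Mazur distance from $\mathbb B$ to Hilbert space is $O(\Gamma(\mathbb B))$ (Theorem 4.1). In dimension $n$, this distance already shows in the regret after polynomially many steps (Theorem 4.7).

For $\ell_q$ balls with $1<q<2$ and $1/p+1/q=1$, the minimax regret with excess error at most $Z\le T$ is
$$
\Theta\big(T^{1-q/2}+Z^{1/p}T^{1/2-1/p}\big)
$$
in every dimension $n\ge2$ (Theorem 4.6). Finally, Section 5 shows that a Hilbert structure is needed even when the algorithm may leave the unit ball.

## 2. Preliminaries

Throughout, $\mathbb B$ is a real reflexive Banach space of dimension at least two, with unit ball $\mathbb K$. Most calculations take place in $\mathbb B^*$, so we write $N(y)=\|y\|_*$ and $Q=N^2/2$. We abbreviate $a_{1:t}=\sum_{i\le t}a_i$. The regret against $\mathbb K$ is
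$$
\mathcal R_T=\sum_{t=1}^T\langle c_t,x_t\rangle+N(c_{1:T}).
$$
Let $V_T^\beta(Z)$ be the minimax regret over sequences with $Z^\beta\le Z$. We omit $\beta$ when it is $1$ and the argument $Z$ when it is $0$. Our lower bounds use oblivious random sequences, so they also apply to randomized algorithms.

For $y\in\mathbb B^*$, fix a subgradient $Jy\in\mathbb B$ of $Q$ at $y$. It satisfies $\|Jy\|=N(y)$ and $\langle y,Jy\rangle=N(y)^2$. Let $\mu$ and $\mu_*$ be the best strong convexity constants of $\frac12\|\cdot\|^2$ and $Q$, each with respect to its own norm. A space is *strongly convex* if its constant is positive. Put
$$
\kappa=\frac1{\mu\mu_*},\qquad \Delta_v(y)=Q(y+v)+Q(y-v)-2Q(y).
$$
The standard duality between strong convexity and smoothness (see Ball et al., 1994; Zălinescu, 2002) gives
$$
\mu_*=\inf_{y,\,v\ne0}\frac{\Delta_v(y)}{N(v)^2}\le1\le\sup_{y,\,v\ne0}\frac{\Delta_v(y)}{N(v)^2}=\frac1\mu, \tag{1}
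$$
$$
\frac{\mu_*}2N(v)^2\le Q(y+v)-Q(y)-\langle v,Jy\rangle\le\frac1{2\mu}N(v)^2. \tag{2}
$$
The same statements hold with the two spaces exchanged. Taking $y=m$ and $v=-c$ in (2) gives
$$
\mu_*N(c)^2\le2\langle c,Jm\rangle+N(c-m)^2-N(m)^2. \tag{3}
$$

If $\mu>0$, then $J$ is Lipschitz and $\nabla N(y)=Jy/N(y)$ for $y\neq0$. Let $N''(y;c)$ be the derivative of $t\mapsto\langle c,\nabla N(y+tc)\rangle$ at $t=0$. It exists almost everywhere on each line parallel to $c$. For a unit vector $m\in\mathbb B^*$, let
$$
\mathcal C(m)=\{c:N(c)\le1,\ N(c-m)\le1\}.
$$

**Definition 2.1.** If $\mu\mu_*=0$, set $\Gamma=\infty$. Otherwise, set
$$
\Gamma=\Gamma(\mathbb B)=\sup\frac{\langle y,Jm\rangle\,N''(y;c)}{2\langle c,Jm\rangle},
$$
where the supremum is over unit $m$, nonzero $c\in\mathcal C(m)$, and nonzero $y$ for which $N''(y;c)$ exists.

The denominator is positive by (3). Along a line we have $NN''\le Q''$, so (1) and (3) imply
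$$
N''(y;c)\le\frac{N(c)^2}{\mu N(y)}\le\frac{2\kappa\langle c,Jm\rangle}{N(y)}\qquad(c\in\mathcal C(m)). \tag{4}
$$
Hence $0\le\Gamma\le\kappa$.

Let $d(E)$ be the Banach–Mazur distance from a space $E$ to Hilbert space. Thus $d(E)$ is the infimum of all $D$ such that $\|\cdot\|_E\le|\cdot|\le D\|\cdot\|_E$ for some inner product norm $|\cdot|$. We have $d(\mathbb B)=d(\mathbb B^*)$. Below, $\xi_1,\xi_2,\dots$ are independent uniform signs. Comparing second and fourth moments gives $\mathbb E|\xi_{1:T}|\ge\sqrt{T/3}$.

**Theorem 2.2** (Kwapień, 1972). *Suppose that every finite sequence in a Banach space $E$ satisfies*
$$
A_1^{-2}\sum_i\|v_i\|^2\le\mathbb E\Big\|\sum_i\xi_iv_i\Big\|^2\le A_2^2\sum_i\|v_i\|^2.
$$
*Then $d(E)\le A_1A_2$.*

Since $\mathbb E N(y+\xi_1v)^2=N(y)^2+\Delta_v(y)$, induction and (1) yield $d(\mathbb B)\le\sqrt\kappa$. This consequence is classical (Figiel and Pisier, 1974).

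Finally, define the modulus of convexity
$$
\delta(\tau)=\inf\{1-N(y):N(y\pm v)\le1,\ N(v)\ge\tau\}.
$$
We use the following form of a standard conversion (compare Ball et al., 1994), proved in Appendix B.

**Lemma 2.3.** *Let $v\ne0$, $M=\max N(y\pm v)$ and $\tau=N(v)/M$. Then $\Delta_v(y)\ge M^2\min\{\tau^2/16,\ \delta(\tau/2)/4\}$.*

## 3. Constrained Learning with Additive Hints

We begin with the upper bounds.

**Theorem 3.1.** *Suppose that either $\beta=1$ and $\lambda=\kappa<\infty$, or $0<\beta<1$ and $\lambda=4/(\mu(1-\beta))<\infty$. There is an algorithm that knows neither $T$ nor $Z^\beta$ and guarantees*
$$
\mathcal R_T\le\lambda\ln(1+T)+3\sqrt{\lambda(4+Z^\beta)}.
$$

**Outline of the algorithm.** We move the leader in the direction of the hint and rescale to stay in the ball. Let $r_t=N(c_{1:t-1})$. The algorithm uses weights $\lambda_t\ge0$ and continuous nondecreasing functions $\rho_t:[0,\infty)\to(0,\infty)$ such that
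$$
\rho_t(r)\ge r,\qquad\rho_{t+1}\ge\rho_t,\qquad\rho_t(r_t)\ge r_t+\lambda_t .
$$

> **Algorithm 1.** At step $t$, receive $m_t$ and play
> $$x_t=-\frac{J(c_{1:t-1})+\lambda_tJm_t}{\rho_t(r_t)}.$$

The last condition on $\rho_t$ ensures that $x_t\in\mathbb K$.

**Lemma 3.2.** *If $\mu>0$, Algorithm 1 satisfies*
$$
\mathcal R_T\le\int_0^T\Big(1-\frac r{\rho_T(r)}\Big)dr+\sum_{t=1}^T\frac{N(c_t)^2/(2\mu)-\lambda_t\langle c_t,Jm_t\rangle}{\rho_t(r_t)}.
$$

*Proof.* Let $\psi_t(r)=\int_0^r s/\rho_t(s)\,ds$. As a function of $r^2/2$, it has the nonincreasing derivative $1/\rho_t(r)$, and so is concave. By (2), for all $S$ and $c$,
$$
\psi_t(N(S+c))-\psi_t(N(S))\le\frac{\langle c,JS\rangle+N(c)^2/(2\mu)}{\rho_t(N(S))}. \tag{5}
$$
Take $S=c_{1:t-1}$ and $c=c_t$, add $\langle c_t,x_t\rangle$ to both sides, and sum over $t$. Since $\psi_{t+1}\le\psi_t$, the differences of potentials sum to at least $\psi_T(r_{T+1})$. Finally, $r_{T+1}\le T$, so $r_{T+1}-\psi_T(r_{T+1})$ is at most the stated integral. ∎

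*Proof of Theorem 3.1.* We first check that every step satisfies
$$
N(c)^2/(2\mu)\le\lambda\big(\langle c,Jm\rangle+z^\beta\big). \tag{6}
$$
For $\beta=1$, this follows from (3). For $\beta<1$, (3) gives $(1-\beta)N(m)^2\le2\langle c,Jm\rangle+z^\beta$. Hence
$$
N(c)^2\le2N(m)^2+2N(c-m)^2\le4N(m)^2+2z^\beta\le\frac8{1-\beta}\big(\langle c,Jm\rangle+z^\beta\big).
$$

Now use $\lambda_t=\lambda$ and $\rho_t(r)=\max(r,R_t)+\lambda$, where $R_t^2=\lambda(4+z^\beta_{1:t-1})$. The integral in Lemma 3.2 is at most $R_T+\lambda\ln(1+T/\lambda)$, and $\lambda\ge1$. Since $z_t^\beta\le4$, (6) bounds the sum by
$$
\sum_t\frac{\lambda z_t^\beta}{R_t}\le\sqrt\lambda\sum_{t:\,z_t^\beta>0}\frac{z_t^\beta}{\sqrt{z^\beta_{1:t}}}\le2\sqrt{\lambda Z^\beta}.\qquad∎
$$

**Remark.** In a Hilbert space with $\beta=1$, the bound is $\ln(1+T)+3\sqrt{4+Z^1}$. For comparison, Theorem 1 of Bhaskara et al. (2020b), with $\alpha=1/4$, improves the original corollary to $O(\log T+\sqrt{Z^1\log T})$.

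### 3.1 The sharp coefficient

When there is no excess error, the coefficient $\kappa$ can be lowered to $\Gamma$. The saving comes from letting the weight of the hint depend on its alignment with the cumulative cost.

**Theorem 3.3.** *If $\mu\mu_*>0$, then $V_T\le\Gamma\ln T+O(1)$, where the constant depends only on $\mu$ and $\mu_*$.*

*Proof.* A zero hint forces a zero cost, and such steps can be ignored. Rescaling a nonzero hint to unit length preserves the promise, by the triangle inequality. So assume that $N(m)=1$ and $c\in\mathcal C(m)$. Write $h=Jm$ and $g=\langle c,h\rangle$. By (3), $N(c)^2\le2g/\mu_*$.

Fix $r_0\ge2\kappa$, to be chosen below, and put
$$
\lambda(r)=\Gamma+\kappa\min(1,r_0/r),\qquad\rho(r)=r+\lambda(r),\qquad\psi(r)=\int_0^r\frac{s\,ds}{\rho(s)}.
$$
Then $\rho$ is nondecreasing, and almost everywhere
$$
\psi''(r)=\frac{\lambda(r)-r\lambda'(r)}{\rho(r)^2}\le\frac{3\kappa}{r^2}.
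$$
For every $S$ and $m$ we will find $x\in\mathbb K$ such that
$$
\langle c,x\rangle+\psi(N(S+c))-\psi(N(S))\le0\quad\text{for all }c\in\mathcal C(m). \tag{7}
$$
Playing this $x$ with $S=c_{1:t-1}$ gives regret at most $\int_0^T\lambda(r)/\rho(r)\,dr\le\Gamma\ln T+r_0+\kappa$.

Let $r=N(S)$. If $r\le r_0$, the point $x=-(JS+\kappa h)/\rho(r)$ is feasible, and it satisfies (7) by (5).

Suppose that $r>r_0$, and let $\theta=\langle S,h\rangle/r$. Put $k=\min(\kappa,\Gamma/\theta)$ if $\theta>0$, and $k=\kappa$ otherwise. In both cases $k\theta\le\Gamma$. For $t\in[0,1]$, we have $N(S+tc)\ge r-1$ and $\langle S+tc,h\rangle\ge\theta r$. Thus (4) and Definition 2.1 give $N''(S+tc;c)\le2kg/(r-1)$ for almost every $t$. Integrating twice,
$$
N(S+c)-r\le\langle c,\nabla N(S)\rangle+\frac{kg}{r-1}.
$$
Apply Taylor's theorem to $\psi$, using $0\le\psi'\le1$ and $(N(S+c)-r)^2\le2g/\mu_*$. This gives
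$$
\psi(N(S+c))-\psi(r)\le\psi'(r)\langle c,\nabla N(S)\rangle+\eta g,\qquad
\eta=\frac k{r-1}+\frac{3\kappa}{\mu_*(r-1)^2}.
$$
Therefore $x=-\psi'(r)\nabla N(S)-\eta h$ satisfies (7).

It remains to check feasibility. The hidden constants that follow depend on $\mu$ and $\mu_*$ but not on $r_0$. We have $\psi'(r)=1-\lambda(r)/r+O(r^{-2})$ and $\eta=k/r+O(r^{-2})$. By (2) in $\mathbb B$,
$$
\|x\|^2\le\psi'(r)^2+2\psi'(r)\eta\theta+\frac{\eta^2}{\mu_*}
=1-\frac{2(\lambda(r)-k\theta)}r+O(r^{-2})
\le1-\frac{2\kappa r_0-O(1)}{r^2}.
$$
This is at most $1$ once $r_0$ is large enough. ∎

## 4. Lower Bounds

We now show that the hypotheses of Theorem 3.1 are necessary and that the coefficient in Theorem 3.3 is exact.

**Theorem 4.1.** *For every reflexive Banach space of dimension at least two:*

*(a) $\lim_{T\to\infty}V_T/\ln T=\Gamma$. This limit is finite if and only if both $\mathbb B$ and $\mathbb B^*$ are strongly convex.*

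*(b) $\Gamma\ge1$, with equality if and only if $\mathbb B$ is isometric to a Hilbert space.*

*(c) $d(\mathbb B)\le\max(1/\mu,1/\mu_*)\le2^{13}\,\Gamma$.*

**Corollary 4.2.** *The space $\mathbb B$ admits the $\beta$-optimistic bound if and only if either $0<\beta<1$ and $\mu>0$, or $\beta=1$ and $\mu\mu_*>0$.*

### 4.1 One hint and two costs

The adversary will repeat a single hint and draw the costs from two vectors $a,b$ in the dual unit ball. Let $W_T(a,b)$ be the minimax regret on $\{a,b\}^T$. If both costs have zero excess error for the hint, then $V_T^\beta\ge W_T(a,b)$.

**Lemma 4.3.** *Let $f(u)=N(ua+(1-u)b)$.*

*(i) If $f$ is continuously differentiable near $u\in(0,1)$ and $f''(u)$ exists, then*
$$
\liminf_{T\to\infty}\frac{W_T(a,b)}{\ln T}\ge\frac{u(1-u)f''(u)}2 .
$$

*(ii) If $0<\eta\le1/4$ and $T\ge\eta^{-14}$, then*
$$
f(\tfrac12+\eta)+f(\tfrac12-\eta)-2f(\tfrac12)\le128\,\eta^2\,\frac{W_T(a,b)}{\ln T}.
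$$

The proof, in Appendix A, uses a coin with a random bias. Huang et al. (2017) used this classical device for a logarithmic lower bound on curved sets. The quantity $u(1-u)f''(u)$ also governs the mixability of binary losses (van Erven et al., 2012). Part (ii) assumes no smoothness, which matters because smoothness is one of the properties we need to deduce.

### 4.2 Small regret forces curvature in both spaces

There are two obstructions. If the dual sphere bends too sharply, the best response is hard to learn. If it is too flat, the hint permits large fluctuations with almost no predictable part.

**Lemma 4.4.** *Let $0<\beta\le1$, $A\ge1$ and $0<\varepsilon\le1$. Suppose that $V_T^\beta\le A\ln T$ for some $T\ge(2^{10}A/\varepsilon)^{14}$. Then, whenever $N(v)\ge\varepsilon N(y)$,*
$$
\Delta_v(y)\le\frac{66A}\beta N(v)^2.
$$
*If $\beta=1$, then also $\Delta_v(y)\ge2^{-13}N(v)^2/A$.*

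*Proof.* For the upper bound, the case $y=0$ is immediate. Otherwise normalize $N(y)=1$ and let $\tau=N(v)\ge\varepsilon$. If $\tau\ge\sqrt\beta/2$, then $\Delta_v(y)\le2\tau+\tau^2\le5\tau^2/\beta$.

For smaller $\tau$, use the hint $y/2$ and the costs $a,b=(y\pm\sqrt\beta\,v/\tau)/2$. Both have zero excess error. Write $n_\pm=N(y\pm v)$ and $s=(n_++n_-)/2-1\in[0,\tau]$. Lemma 4.3(ii), with $\eta=\tau/(2\sqrt\beta)$, gives $s\le32A\tau^2/\beta$. Hence
$$
\Delta_v(y)=(1+s)^2-1+\Big(\frac{n_+-n_-}2\Big)^2\le2s+2\tau^2\le\frac{66A}\beta\tau^2.
$$

For the lower bound, we claim that
$$
\delta(\tau)\ge\frac{\tau^2}{512A}\qquad(\varepsilon/4\le\tau\le1). \tag{8}
$$
If not, there are $y,v$ with $N(y\pm v)\le1$, $N(v)=\tau\in[\varepsilon/4,1]$, and $N(y)>1-\sigma$, where $\sigma=\tau^2/(512A)$. Let $e=y/N(y)$. The vector $(1-\sigma)e\pm v$ lies on the segment from $\pm v$ to $y\pm v$, so its norm is at most one. Consequently, the costs $a,b=(\sigma e\pm v)/2$ have zero excess error for the hint $e/2$.

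Take $\eta=2\sigma/\tau=\tau/(256A)$. Then $f(1/2)=\sigma/2$ and $f(1/2\pm\eta)\ge\eta\tau-\sigma/2=3\sigma/2$. Lemma 4.3(ii) now gives $2\sigma\le128A\eta^2=\sigma$, a contradiction. This proves (8).

Finally, $v\neq 0$ and $N(v)\ge\varepsilon N(y)$ imply $N(v)/\max N(y\pm v)\ge\varepsilon/2$. The lower bound follows from (8) and Lemma 2.3. ∎

*Proof of Corollary 4.2.* Sufficiency is Theorem 3.1. Conversely, the $\beta$-optimistic bound implies $V_T^\beta=O(\log T)$. For $\beta\le1$, Lemma 4.4 then applies with a fixed $A$ and every $\varepsilon$, and (1) gives the required strong convexity.

For $\beta>1$, fix a unit hint $m$ and let $c_t=\varepsilon\xi_tm$, where $\varepsilon=\min(1,\sqrt\beta-1)$. The excess error is zero, as is the expected loss of any algorithm. The expected regret is therefore at least $\varepsilon\sqrt{T/3}$. ∎

*Proof of Theorem 4.1(a).* Let $\Lambda=\liminf V_T/\ln T\ge0$. By Lemma 4.4 and (1),
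$$
\max(1/\mu,1/\mu_*)\le2^{13}\max(1,\Lambda). \tag{9}
$$
This settles the case $\mu\mu_*=0$. In the remaining case, by Theorem 3.3 it suffices to prove $\Lambda\ge\Gamma$.

Take $m,c,y$ in Definition 2.1 with a positive ratio. The ratio is unchanged by positive rescaling of $y$, so assume that $\langle y,Jm\rangle=\langle c,Jm\rangle$. It then equals $N''(y;c)/2$. Fix $\sigma>1$ and put
$$
a=c,\qquad b=\eta(\sigma y-c).
$$
As $\eta\downarrow0$, we have $N(m-b)=1-\eta(\sigma-1)\langle c,Jm\rangle+o(\eta)$. We may therefore fix $\eta>0$ with $b\in\mathcal C(m)$.

Let $u=\eta/(1+\eta)$ and $Y=ua+(1-u)b=u\sigma y$. For small $s$,
$$
f\big(u+(1-u)s\big)=N\big((1-s)Y+sc\big)=(1-s)\,N\Big(Y+\frac s{1-s}c\Big).
$$
Differentiating twice at zero gives $(1-u)^2f''(u)=N''(Y;c)=N''(y;c)/(u\sigma)$. By Lemma 4.3(i),
$$
\Lambda\ge\frac{N''(y;c)}{2\sigma(1-u)}\ge\frac{N''(y;c)}{2\sigma}.
$$
Let $\sigma\downarrow1$ and take the supremum. ∎

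### 4.3 Only Hilbert space has coefficient one

The definition of $\Gamma$ compares the curvature of the dual sphere at two different points. If $\Gamma\le1$, this curvature cannot vary along any planar section.

**Lemma 4.5.** *If $\Gamma\le1$, then $\Gamma=1$ and every two-dimensional subspace of $\mathbb B^*$ is Euclidean.*

*Proof.* Fix such a subspace, with a determinant form $[\cdot,\cdot]$. Since $\Gamma<\infty$, the gradient of $N$ is locally Lipschitz away from zero. The unit circle therefore has a periodic parametrization $\gamma$ with Lipschitz derivative and $[\gamma,\gamma']=1$.

Let $\Omega$ be the set of full measure on which $\gamma''$ exists. Differentiating gives $[\gamma,\gamma'']=0$, so $\gamma''=-k\gamma$ on $\Omega$ for a bounded function $k$. This is the classical centro-affine curvature.

On our plane, $\nabla N(\gamma(s))$ is the functional $w\mapsto[w,\gamma'(s)]$, since it sends $\gamma(s)$ to $1$ and $\gamma'(s)$ to $0$. If we write $\gamma(s)+tc=r(t)\gamma(s(t))$, then $s'(0)=[\gamma(s),c]$. The chain rule gives
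$$
N''(\gamma(s);c)=k(s)\,[\gamma(s),c]^2\qquad(s\in\Omega).
$$
In particular, $k\ge0$.

For $s,s_0\in\Omega$ and small $\eta\ne0$, take $y=\gamma(s)$, $m=\gamma(s_0)$ and
$$
c=\gamma(s_0)-\gamma(s_0+\eta)=-\eta\gamma'(s_0)+\tfrac12k(s_0)\eta^2\gamma(s_0)+o(\eta^2).
$$
Then $c\in\mathcal C(m)$ and $2\langle c,Jm\rangle=k(s_0)\eta^2+o(\eta^2)$. Divide the inequality $\langle y,Jm\rangle N''(y;c)\le2\Gamma\langle c,Jm\rangle$ by $\eta^2$ and let $\eta\to0$. We obtain
$$
k(s)\,[\gamma(s),\gamma'(s_0)]^3\le\Gamma\,k(s_0). \tag{10}
$$

Since $\gamma'$ is Lipschitz, $[\gamma(s),\gamma'(s_0)]=1+O((s-s_0)^2)$ uniformly. Using $\Gamma\le1$ and exchanging $s$ with $s_0$, we find
$$
|k(s)-k(s_0)|=O((s-s_0)^2)\qquad(s,s_0\in\Omega).
$$
Summing over arbitrarily fine partitions with points in $\Omega$ shows that $k$ is constant on $\Omega$. A nonconstant periodic solution of $\gamma''=-k\gamma$ requires $k>0$, so $\gamma$ is an ellipse centered at the origin. Taking $s=s_0$ in (10) now gives $\Gamma\ge1$. ∎

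*Proof of Theorem 4.1(b) and (c).* Lemma 4.5 gives $\Gamma\ge1$. If equality holds, the parallelogram law holds in every plane of $\mathbb B^*$, so $\mathbb B^*$ and $\mathbb B$ are Hilbert spaces. Conversely, a Hilbert space has $\Gamma\le\kappa=1$. Part (c) follows from (9) and $d(\mathbb B)\le\sqrt\kappa$. ∎

### 4.4 A tight bound for the $\ell_q$ norm

For $1<q<2$, the space $\ell_q^n$ is $(q-1)$-strongly convex (Ball et al., 1994). Good directional hints thus give dimension-free logarithmic regret. Additive hints with zero excess error give only a polynomial rate.

**Theorem 4.6.** *Let $\mathbb B=\ell_q^n$, with $n\ge2$, $1<q<2$ and $1/p+1/q=1$. For $0\le Z\le T$,*
$$
V_T(Z)=\Theta\big(T^{1-q/2}+Z^{1/p}T^{1/2-1/p}\big),
$$
*with constants depending only on $q$.*

*Proof of the lower bound.* The hint is always $e_1$. First let
$$
c_t=\varepsilon^pe_1+\varepsilon\xi_te_2,\qquad\varepsilon^{p-1}=\frac1{2\sqrt T}.
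$$
Then $N(c_t)\le1$ and $N(c_t-e_1)^p=(1-\varepsilon^p)^p+\varepsilon^p\le1$. Every algorithm has expected loss at least $-\varepsilon^pT$, whereas $\mathbb EN(c_{1:T})\ge\varepsilon\sqrt{T/3}$. The expected regret is at least
$$
\Big(\frac1{\sqrt3}-\frac12\Big)\varepsilon\sqrt T=\Omega(T^{1-q/2}).
$$

Next let $c_t=\varepsilon\xi_te_2$, with $\varepsilon^p=Z/T$. Each step has excess error $(1+\varepsilon^p)^{2/p}-1\le Z/T$. The expected loss is zero, so the expected regret is at least $\varepsilon\sqrt{T/3}=Z^{1/p}T^{1/2-1/p}/\sqrt3$. ∎

The matching upper bound is in Appendix B. For $q>2$, the planar instance of Bhaskara et al. (2020a, Appendix C), rescaled to $c_t=(e_1\pm e_2)/2$, has zero excess error for the hint $e_1/2$. Their lower bound shows that $V_T$ grows polynomially in that range too.

**Remark.** The hints can also be useless arbitrarily close to the Euclidean plane. For $\eta>0$, give $\mathbb R^2$ the norm $\|x\|^2=\|x\|_2^2+\eta\|x\|_1^2$. It has $\mu\ge1/(1+2\eta)$ and $d(\mathbb B)\le\sqrt{1+2\eta}$. The norm is not differentiable at $e_1$, so the dual sphere contains a segment $[m-v,m+v]$ with $v\ne0$. The hint $m$ and the costs $\xi_tv$ give $V_T\ge N(v)\sqrt{T/3}$.

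### 4.5 A polynomial horizon suffices

Theorem 4.1(c) concerns the limit $T\to\infty$. The next result, proved in Appendix C, shows that the distance to Hilbert space is already visible at a horizon polynomial in the dimension.

**Theorem 4.7.** *There is an absolute constant $K$ such that, for every subspace $E\subseteq\mathbb B^*$ of dimension $n\ge2$ and every $T\ge n^K$,*
$$
V_T\ge\big(2^{-11}d(E)-1\big)\ln T.
$$

Allowing more logarithmic factors in the optimistic bound therefore changes little. If $V_T$ is polylogarithmic, then every $n$-dimensional subspace of $\mathbb B^*$ is within a factor polylogarithmic in $n$ of being Euclidean.

## 5. Unconstrained Learning with Additive Hints

We now allow the algorithm to play any $x_t\in\mathbb B$, and continue to measure regret against $\mathbb K$. Strong convexity of $\mathbb B$ is no longer needed, and the logarithm disappears. The Hilbert structure remains necessary.

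**Theorem 5.1.** *The following are equivalent.*

*(i) There are an unconstrained algorithm and a constant $C$ such that $\mathcal R_T\le C\sqrt{1+Z^1}$ for all $T$ and all sequences.*

*(ii) $\mathbb B^*$ is strongly convex and isomorphic to a Hilbert space.*

*Proof.* Assume (i). Against costs $\xi_tv_t$, with the vectors $v_t$ and the hints fixed in advance, every algorithm has expected loss zero. We use this twice.

First, suppose that $N(y\pm v)\le1$. With hint $y$ and costs $\xi_tv$, each step has excess error at most $2(1-N(y))$. Hence
$$
N(v)\sqrt{T/3}\le C\sqrt{1+2T(1-N(y))}.
$$
Letting $T\to\infty$ gives $\delta(\tau)\ge\tau^2/(6C^2)$. By Lemma 2.3 and (1), $\mu_*>0$. This also gives the left inequality in Theorem 2.2 for $\mathbb B^*$.

Second, take zero hints and any vectors with $\sum_tN(v_t)^2=1$. Then $\mathbb EN(\sum_t\xi_tv_t)\le\sqrt2\,C$. By Kahane's inequality, the $L^2$ norm of a Rademacher sum in a Banach space is at most an absolute constant times its $L^1$ norm. This gives the right inequality in Theorem 2.2, and (ii) follows.

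Now assume (ii). Choose an inner product norm on $\mathbb B$ with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$, and use it to identify $\mathbb B^*$ with $\mathbb B$. Then $|c|\le N(c)\le D|c|$. Following Cutkosky (2019), we add a multiple of the hint direction to the output of a base algorithm:
$$
x_t=-\eta_tc_{1:t-1}-\frac{\eta_t}{\mu_*}Jm_t,\qquad\eta_t=\frac D{\sqrt{4+z^1_{1:t-1}}}.
$$
Here $J$ still refers to the original norm. Expand $|c_{1:t}|^2$, multiply by the nonincreasing factor $\eta_t/2$, and sum. This gives
$$
\frac{\eta_T}2|c_{1:T}|^2+\sum_t\langle c_t,x_t\rangle
\le\sum_t\eta_t\Big(\frac{N(c_t)^2}2-\frac{\langle c_t,Jm_t\rangle}{\mu_*}\Big)
\le\sum_t\frac{\eta_tz_t^1}{2\mu_*}\le\frac{D\sqrt{Z^1}}{\mu_*},
$$
where the middle inequality uses (3). Since $N(c_{1:T})\le D^2/(2\eta_T)+\eta_T|c_{1:T}|^2/2$, statement (i) follows. ∎

The second construction in Theorem 4.6 has mean-zero costs, so it also applies to unconstrained algorithms. On $\ell_q^2$ with $1<q<2$, it forces regret $\Omega(T^{1/2-1/p})$ with $Z^1\le1$. Thus the unconstrained bound of Cutkosky (2019, Theorem 3) cannot be extended to these spaces, even with additional logarithmic factors.

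## 6. Conclusions

We determined the spaces in which the hint can be subtracted from the optimistic regret bound. Any fixed fraction of $\|m_t\|_*^2$ smaller than one can be subtracted in every strongly convex space. Subtracting all of it requires a space isomorphic to a Hilbert space, and the smallest possible regret, $(1+o(1))\ln T$, identifies Hilbert space isometrically. We did not optimize the exponent in Theorem 4.7. It would be interesting to know whether a horizon linear in the dimension suffices to force regret $\Omega(d(\mathbb B))$.

## Appendix Organization

1. Appendix A proves the lower bound for two cost vectors.
2. Appendix B proves Lemma 2.3 and the upper bound for $\ell_q$.
3. Appendix C constructs an inner product from a regret bound at a single horizon.

## A. Regret Against Two Cost Vectors

*Proof of Lemma 4.3.* The function $f$ is convex and Lipschitz. Its distributional second derivative is thus a finite nonnegative measure $\nu$ on $(0,1)$, and $f(\theta)-\int(\theta-u)_+\,\nu(du)$ is affine on $[0,1]$.

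Fix a compact interval $I\subset(0,1)$ and $w>0$, and let $H=(I+[-w,w])\cap[0,1]$. Draw $\theta$ uniformly from $H$. Given $\theta$, let the costs be independent, equal to $a$ with probability $\theta$ and to $b$ otherwise. Write $\theta_t=\mathbb E[\theta\mid c_1,\dots,c_t]$.

The expected loss at step $t+1$ is at least $-\mathbb Ef(\theta_t)$. By Jensen's inequality, $\mathbb EN(c_{1:T})\ge T\,\mathbb Ef(\theta)$. Therefore
$$
W_T(a,b)\ge\sum_{t=0}^{T-1}\int\mathbb E\big[(\theta-u)_+-(\theta_t-u)_+\big]\,\nu(du), \tag{11}
$$
and every integrand is nonnegative.

Fix $t\ge1$ and $u\in I$. Let $P_k(\theta)=\binom tk\theta^k(1-\theta)^{t-k}$, and define
$$
G(H)=\sum_{k=0}^t\min\Big\{\int_H(\theta-u)_+P_k(\theta)\,d\theta,\ \int_H(u-\theta)_+P_k(\theta)\,d\theta\Big\}.
$$
Condition on the number $k$ of occurrences of $a$, and use $x-(x-y)_+=\min(x,y)$. This shows that the integrand in (11) equals $G(H)/|H|$.

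We first compute $G([0,1])$. Under the uniform prior on $[0,1]$, the posterior mean is uniform on $\{1/n,\dots,(n-1)/n\}$, where $n=t+2$. The trapezoid rule for $(\theta-u)_+$ is exact on all but one cell, so
$$
\sum_{j=1}^{n-1}\Big(\frac jn-u\Big)_++\frac{1-u}2=\frac{n(1-u)^2}2+e,\qquad0\le e\le\frac1{8n}.
$$
It follows that $G([0,1])=(u(1-u)/2-e)/(t+1)$.

Next we compare $G(H)$ with $G([0,1])$, using Hoeffding's inequality twice.

- Consider the indices with $|k/t-u|\le w/2$. Restricting to $H$ reduces their total contribution by at most $\int_{[0,1]\setminus H}\sum_kP_k(\theta)\,d\theta$, with the sum over these indices. This is at most $e^{-tw^2/2}$, because $|\theta-u|\ge w$ outside $H$.
- For $k/t>u+w/2$, bound the minimum by its second argument. For $k/t<u-w/2$, bound it by its first. Together these indices contribute at most $ue^{-tw^2/2}+(1-u)e^{-tw^2/2}$ to $G([0,1])$.

Thus $G(H)\ge G([0,1])-2e^{-tw^2/2}$. For every integer $t_0\ge1$, (11) now gives
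$$
W_T(a,b)\ge\frac1{|I|+2w}\sum_{t=t_0}^{T-1}\int_I\Big[\frac{u(1-u)}{2(t+1)}-\frac1{8(t+1)^2}-2e^{-tw^2/2}\Big]\nu(du). \tag{12}
$$

For (i), the two error terms are summable in $t$. Divide by $\ln T$ and let $T\to\infty$. Then let $w\downarrow0$, and finally shrink $I$ symmetrically to the given point.

For (ii), take $I=[1/2-\eta,1/2+\eta]$, $w=\eta$ and $t_0=\lceil\eta^{-6}\rceil\ge4096$. On $I$ we have $u(1-u)/2\ge3/32$, and for $t\ge t_0$ we have $tw^2\ge t^{2/3}$. The bracket in (12) is therefore at least $1/(16(t+1))$. Since $t_0+1\le\eta^{-7}\le\sqrt T$,
$$
W_T(a,b)\ge\frac{\nu(I)}{4\eta}\cdot\frac{\ln T}{32}.
$$
The second difference in (ii) is at most $\eta\,\nu(I)$, which completes the proof. ∎

## B. The Upper Bound for the $\ell_q$ Norm

*Proof of Lemma 2.3.* By scaling and symmetry, assume that $N(y+v)=1$ and $s=N(y-v)\le1$. Then $\tau=N(v)\le1$, and
$$
\Delta_v(y)=\Big(\frac{1-s}2\Big)^2+\Big[\Big(\frac{1+s}2\Big)^2-N(y)^2\Big].
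$$
Both terms are nonnegative. If $1-s\ge\tau/2$, the first is at least $\tau^2/16$.

Otherwise $s>1/2$, and the unit vectors $e=y+v$ and $e'=(y-v)/s$ satisfy $N(e-e')\ge2\tau-(1-s)\ge\tau$. Hence $N((e+e')/2)\le1-\delta(\tau/2)$. From
$$
y=\frac{1-s}2\,e+s\,\frac{e+e'}2
$$
we get $N(y)\le(1+s)/2-s\,\delta(\tau/2)$. The second term is then at least $s(1+s)\delta(\tau/2)/2\ge\delta(\tau/2)/4$. ∎

*Proof of the upper bound in Theorem 4.6.* All constants in this proof depend only on $q$. For $p\ge2$, Clarkson's inequality states that
$$
N(y)^p+N(v)^p\le\tfrac12\big(N(y+v)^p+N(y-v)^p\big).
$$
It implies $\delta(\tau)\ge\tau^p/p$. Apply Lemma 2.3 with $y=m-c/2$ and $v=c/2$, for which $M\le2$. Together with $Q(m-c/2)\ge Q(m)-\langle c,Jm\rangle/2$, it gives
$$
\frac{N(c)^p}{C_0}\le Q(m)+Q(m-c)-2Q(m-c/2)\le\langle c,Jm\rangle+z^1.
$$
For every $\varepsilon>0$, we have $N(c)^2\le\varepsilon^2+\varepsilon^{2-p}N(c)^p$. Hence, with $C_1=C_0/(2(q-1))$,
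$$
\frac{N(c)^2}{2\mu}\le\frac{\varepsilon^2}{2(q-1)}+C_1\varepsilon^{2-p}\big(\langle c,Jm\rangle+z^1\big). \tag{13}
$$

We let $\varepsilon$ grow with the length of the cumulative cost, which avoids a logarithmic factor. Set
$$
R=C_2\big(T^{1-q/2}+Z^{1/p}T^{1/2-1/p}\big),\qquad\bar r=\max(r,R),\qquad\varepsilon(r)^2=\frac{R\bar r}T,
$$
$$
\lambda(r)=C_1\varepsilon(r)^{2-p}=\lambda_0\,(R/\bar r)^{p/2-1},\qquad\lambda_0=C_1(\sqrt T/R)^{p-2}.
$$
Since $(1-q/2)(p-1)=(p-2)/2$, a large enough $C_2$ ensures that $\lambda_0\le R/p$ and $\lambda_0Z\le R^2$. In particular, $|\lambda'|\le1$, so $\rho(r)=\bar r+\lambda(r)$ is nondecreasing.

Run Algorithm 1 with $\rho_t=\rho$ and $\lambda_t=\lambda(r_t)$. The integral in Lemma 3.2 is at most
$$
R+\int_R^\infty\frac{\lambda(r)}r\,dr=R+\frac{2\lambda_0}{p-2}=O(R).
$$
By (13), the $t$-th summand is at most $R/(2(q-1)T)+\lambda_0z_t^1/R$. These terms also sum to $O(R)$. ∎

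## C. An Inner Product from a Finite Horizon

It is a classical idea to obtain an inner product from the second derivative of a norm (Bonic and Reis, 1966). At a finite horizon, Lemma 4.4 controls second differences only down to a small scale, so we first smooth $Q$ with a Gaussian.

*Proof of Theorem 4.7.* Let $A=1+V_T/\ln T$. We must show that $d(E)\le2^{11}A$. By John's theorem, $E$ has a Euclidean norm with $|v|/\sqrt n\le N(v)\le|v|$. We may therefore assume that $A\le\sqrt n$.

Let $X$ be a standard Gaussian vector for this norm, and consider the quadratic form
$$
P(v)=\mathbb E\big[Q(X)\big((X\cdot v)^2-|v|^2\big)\big].
$$
Shifting the Gaussian density gives
$$
\mathbb E\Delta_v(X)=2\,\mathbb E\big[Q(X)\big(e^{-|v|^2/2}\cosh(X\cdot v)-1\big)\big].
$$
The Hermite expansion of $e^{-|v|^2/2}\cosh(X\cdot v)$ begins with $1+\frac12((X\cdot v)^2-|v|^2)$. For $|v|\le1$, the remainder has squared $L^2$ norm
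$$
\sum_{j\ge2}\frac{|v|^{4j}}{(2j)!}\le\frac{|v|^8}{16}.
$$
Also, $\mathbb EQ(X)^2\le\mathbb E|X|^4/4\le n^2$. By the Cauchy–Schwarz inequality,
$$
|\mathbb E\Delta_v(X)-P(v)|\le n|v|^4\le n^3N(v)^4.
$$

Take any $v\in E$ with $N(v)=r:=2^{-8}n^{-2}$. Then $|v|\le1$, and the last error is at most $2^{-16}r^2/A$. Set $\varepsilon=r/(2\sqrt n)$. Since $2^{10}A/\varepsilon\le2^{19}n^3\le n^{22}$, Lemma 4.4 applies if $K\ge22\cdot14$.

With probability at least $3/4$, we have $N(X)\le|X|\le2\sqrt n$, and hence $N(v)\ge\varepsilon N(X)$. Because $\Delta_v\ge0$ everywhere, Lemma 4.4 yields
$$
\mathbb E\Delta_v(X)\ge2^{-14}r^2/A.
$$
For the other direction, $\Delta_{sv}(y)$ is nondecreasing in $s\ge0$. Lengthen $v$ to norm $\max(r,\varepsilon N(X))$ and apply Lemma 4.4 again to obtain
$$
\mathbb E\Delta_v(X)\le66A(r^2+\varepsilon^2n)\le83Ar^2.
$$
Combining these estimates and using homogeneity,
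$$
\frac{2^{-15}}A\,N(v)^2\le P(v)\le84A\,N(v)^2\qquad\text{for all }v\in E.
$$
Thus $\sqrt P$ is an inner product norm, and $d(E)\le\sqrt{84\cdot2^{15}}\,A\le2^{11}A$. ∎
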